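# Effective Number of Observations of Fisher Linear Discriminant Under Repeated Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov sampling selects $m$ training samples for the Fisher linear discriminant (FLD) by a Metropolis rule built from the loss of a preliminary model. We ask how many independent samples they are worth, and how large this number can be made by using each fit as the next preliminary model. For very noisy labels and any bounded, nondegenerate feature distribution, we show that the published acceptance rule is exactly critical. The sample of round $k$ is worth $km$ independent samples as long as the iterates stay small, which fails at every other temperature. On the scale of $m^{1/3}$ rounds, the iterates converge to an explosive diffusion and produce a spurious discriminant. Over all numbers of rounds, the largest distribution-free effective number of observations is of order $m^{4/3}$. For spherical features and a linear regression function it is of order $m^2$. For two Gaussian classes at any fixed separation, one selection step is worth strictly between $m$ and $2m$ independent samples.**

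***Index Terms*— Diffusion limit, effective number of observations, Fisher linear discriminant (FLD), label noise, Markov sampling.**

## I. Introduction

Dependence between training samples is normally counted as a cost, but Markov sampling introduces it on purpose. Zou *et al.* [1] fit a preliminary Fisher linear discriminant (FLD), use its loss in a Metropolis rule to select $m$ samples, and train FLD again on those samples alone. Their error bounds involve an "effective number of observations" of order $\sqrt m$. Yet on four of the five data sets in their Table VI, 600 or 800 Markov samples did better than 1000 independent and identically distributed (i.i.d.) samples.

Zou *et al.* [2] carried the method to regularized regression. Xu *et al.* [3] obtained optimal rates for support vector machines with Markov samples. Zou *et al.* [4] proposed repeating the selection $k$ times for support vector machines. Gong *et al.* [5] proved bounds in which the sample size is discounted by a factor depending on the spectral gap. These results bound the risk under the stationary law of a given chain. They do not follow how that law depends on the preliminary model, so they cannot show a gain over i.i.d. sampling.

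Selection by a preliminary model has also been studied in statistics. Fithian and Hastie [6] showed that accepting surprising examples subtracts the preliminary coefficient vector from that of a logistic regression. Kolossov *et al.* [7] computed asymptotic risks for selection guided by a surrogate model. Wang and Xi [8] studied how to pool the preliminary and selected samples, and Cui and Lu [9] analyzed two successive fits in high dimension. These works concern one selection step. For many rounds, Takahashi [10] found by the replica method that self-training on Gaussian mixtures can accumulate information from unlabeled batches.

In this paper we ask: *how many i.i.d. samples can $m$ Markov samples be worth?* We find that the rule of [1] acts as a memory. When the signal is weak, it adds the preliminary model to the new fit with coefficient exactly one, so the fit retains the information in discarded batches. A second-order instability ends this accumulation after about $m^{1/3}$ rounds. The resulting answer, $m^{4/3}$, is attained for every bounded, nondegenerate feature distribution. In the worst case no number of rounds improves it. To our knowledge, neither the criticality of the rule nor these thresholds have been identified before.

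Section II fixes the model, and Section III states the general results. Section IV gives sharp examples and treats Gaussian classes. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. FLD and Markov Sampling

Let $\rho$ be a distribution of $z=(x,y)\in\mathbb R^d\times\{-1,1\}$, and put $v=yx$. As in [1], FLD is taken in its least-squares form
$$\hat w=\hat S^{+}\hat u,\qquad \hat S=\frac1m\sum_{i=1}^m v_iv_i^T,\qquad \hat u=\frac1m\sum_{i=1}^m v_i, \tag{1}$$
where $\hat S^+$ is the pseudoinverse. The expected error is $\mathcal E(w)=\int(y-w^Tx)^2d\rho$.

The hypothesis space of [1] is a ball $|w|\le a$. We fix $a\ge1$ and let $\Pi$ be the radial projection onto this ball, which does not change the classifier. For an inverse temperature $\beta>0$, set
$$q_w(z)=\exp\{-\beta(1-w^Tv)^2\}.$$

**Algorithm 1** Repeated Markov Sampling for FLD

*Step 1:* Set $w_0=0$ and $k=1$.

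*Step 2:* Put $w=w_{k-1}$ and draw $z_1$ from $\rho$.

*Step 3:* For $i=1,\dots,m-1$, draw independent candidates $z_*$ from $\rho$, accepting each with probability $\min\{1,q_w(z_*)/q_w(z_i)\}$. The first one accepted is $z_{i+1}$.

*Step 4:* Set $w_k=\Pi(\hat w)$, with $\hat w$ as in (1). Discard the samples, increase $k$ by one, and return to Step 2.

Since $q_0$ is constant, $w_1$ is FLD on $m$ i.i.d. samples. For $\beta=1$, $w_2$ is the output of the algorithm of [1] with a preliminary sample of size $m$, the size used in its experiments. As there, only accepted candidates are recorded. We stop each round at $m$ samples and omit the counters that [1] uses to balance the classes.

The stationary law of the accepted states of a Metropolis chain is known [11]. Here it has the following form.

*Lemma 1:* Let $D_w(z)=\int\min\{q_w(z),q_w(z')\}d\rho(z')$ and $\bar q=\int q_wd\rho$. The samples of one round form a Markov chain with kernel
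$$Q_w(z,dz')=\frac{\min\{q_w(z),q_w(z')\}}{D_w(z)}\,\rho(dz')$$
and stationary law $\pi_w\propto D_w\rho$. Moreover, $Q_w(z,\cdot)\le\rho/\bar q$ and $\|Q_w^j(z,\cdot)-\pi_w\|_{TV}\le(1-\bar q)^j$.

### B. Noisy Labels and the Effective Number of Observations

Fix a feature distribution $\rho_X$ with bounded support, in coordinates where $\mathrm E\,xx^T=I$. Finite data sets are allowed. Let $g:\mathbb R^d\to[-1,1]$ be the regression function of a two-class problem, with population FLD vector $\theta=\mathrm E[g(x)x]\ne0$.

At each draw, flip the label with probability $(1-\epsilon)/2$, where $0\le\epsilon\le1/2$. The resulting distribution $\rho_\epsilon$ satisfies
$$d\rho_\epsilon/d\rho_0=1+\epsilon yg(x),$$
and its FLD vector is $\epsilon\theta$. Under $\rho_0$ the labels are pure noise and $v$ is symmetric. Except in Section IV-B, we run Algorithm 1 on $\rho_\epsilon$ with $m\to\infty$ and $\epsilon=\epsilon_m\to0$.

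FLD on $N$ i.i.d. samples estimates the direction of $\theta$ consistently exactly when $N\epsilon^2\to\infty$. This gives a scale on which to measure Markov samples.

*Definition 1:* The Fisher direction is *recoverable* if there are integers $k_m\ge1$ such that $w_{k_m}/|w_{k_m}|\to\theta/|\theta|$ in probability, with the convention $0/|0|=0$. The *effective number of observations* is of order $N(m)$ if recoverability is equivalent to $N(m)\epsilon_m^2\to\infty$.

With $\pi_w$ computed from $\rho_\epsilon$, define
$$S_w=\int vv^Td\pi_w,\qquad u_w=\int v\,d\pi_w,\qquad T_\epsilon(w)=S_w^{-1}u_w.$$
Two further objects depend on $\rho_X$ but not on $g$:
$$\Gamma=\Pi\circ T_0,\qquad \Phi(w)=\tfrac1{12}\,\mathrm E_0|w^T(v-v')|^3,$$
where $v,v'$ are independent under $\rho_0$. Throughout, $n=m^{1/3}$.

## III. Effective Number of Observations

The first result describes the early rounds. Put $A_k(\beta)=\sum_{j=0}^{k-1}\beta^j$.

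*Theorem 1:*

(i) Fix $\beta>0$ and $k\ge1$. If $\sqrt m\,\epsilon$ is bounded, then
$$\sqrt m\,\big(w_k-A_k(\beta)\epsilon\theta\big)\Rightarrow\mathcal N\big(0,A_k(\beta^2)I\big).$$

(ii) Let $\beta=1$, $k=k_m\ge1$, and $s=k\epsilon+\sqrt{k/m}$. If $ks\to0$, then
$$w_k=k\epsilon\theta+\sqrt{k/m}\;G_m+o_P(s),\qquad G_m\Rightarrow\mathcal N(0,I).$$

*Remark 1:* In (i), $w_k/A_k(\beta)$ has the limit law of FLD on $mA_k(\beta)^2/A_k(\beta^2)$ i.i.d. samples. This number equals $km$ if $\beta=1$. Otherwise it stays below $m(1+\beta)/|1-\beta|$ for every $k$. The cause is the linear term $\beta w$ of $T_0(w)$, an analogue of the shift in [6]. If the current sample were recorded again after each rejection, as in ordinary Metropolis sampling, this term would be $2\beta w$. Criticality thus comes from two choices in [1] together: unit temperature and recording only accepted candidates.

The accumulation ends on the scale $k\asymp m^{1/3}$.

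*Theorem 2:* Let $\beta=1$ and $m^{2/3}\epsilon\to h<\infty$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let
$$dZ=\big(h\theta+\nabla\Phi(Z)\big)dt+dB,\qquad Z(0)=0.$$
For every $R>0$, the process $Z_m(t)=nw_{\lfloor nt\rfloor}$, stopped when its norm is first at least $R$, converges in law to $Z$ stopped in the same way. The process $Z$ explodes at a time of finite mean. As it does so, $Z/|Z|$ almost surely approaches the set of critical points of $\Phi$ on the unit sphere.

The possible directions of explosion are therefore determined by third absolute moments of the features. The next result covers all later rounds.

*Theorem 3:* Let $\beta=1$, let $m^{2/3}\epsilon$ be bounded, and let $k/m^{1/3}\to\infty$. There is $r>0$ such that $P(|w_k|\ge r)\to1$. Every limit point of the laws of $w_k$ is invariant under $\Gamma$.

*Remark 2:* Since $\mathcal E(w)-\min\mathcal E=|w-\epsilon\theta|^2$, the excess error in Theorem 3 stays bounded away from zero. This includes pure noise, $\epsilon=0$. It does not contradict the consistency theorem of [1], which concerns the stationary law of the chain.

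We can now answer the question of the introduction.

*Theorem 4:* Let $\beta=1$.

(i) For every $\rho_X$ and $g$, the Fisher direction is recoverable if $m^{4/3}\epsilon^2\to\infty$. One can take $k=\lceil m^{-1/3}\epsilon^{-1}\rceil$.

(ii) If the ray $\{s\theta:s>0\}$ carries no $\Gamma$-invariant probability measure, this condition is also necessary. The effective number of observations is then of order $m^{4/3}$.

Thus training sets of size $m\gg\epsilon^{-3/2}$ suffice, whereas i.i.d. training sets need $m\gg\epsilon^{-2}$. Appendix B proves Theorems 1–4.

## IV. Examples and Discussion

### A. Sharpness of the Exponent

Let $d\ge2$ and $g(x)=\theta^Tx$, with $0<|\theta|\le d^{-1/2}$. With probability $\lambda$, let $x$ be uniform on the sphere of radius $\sqrt d$. Otherwise, let it be uniform on the $2d$ points where this sphere meets the coordinate axes. For $\lambda>0$, recovering the Fisher direction is equivalent to approaching the Bayes error of the problem without label flips.

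*Theorem 5:* Let $\beta=1$. There is an absolute constant $c_0>0$ for which the following statements hold.

(i) If $0<|\theta_2|<c_0|\theta_1|$ and $\lambda$ is sufficiently small, the effective number of observations is of order $m^{4/3}$.

(ii) If $\lambda=1$, it is of order $m^2$.

*Remark 3:* By (i), the exponent $4/3$ is the best distribution-free exponent in every dimension $d\ge2$. By (ii), the hypothesis of Theorem 4(ii) cannot be dropped. With rotational symmetry, the spurious discriminant remains free to turn, and the signal slowly aligns it with $\theta$.

### B. Gaussian Classes at Fixed Separation

Now let $d\ge2$, let $y$ be a fair sign, and let $x\mid y\sim\mathcal N(y\mu,\Sigma)$. Assume $\Delta=(\mu^T\Sigma^{-1}\mu)^{1/2}>0$, and omit the projection $\Pi$. Write $\mathcal R(w)$ for the misclassification rate, $\mathcal R^*$ for the Bayes error, and $\varphi$ for the standard normal density.

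*Theorem 6:* For every $\Delta,\beta>0$ there are positive constants $N_k$, given by (13), such that for each fixed $k$,
$$N_k\,m\,\big(\mathcal R(w_k)-\mathcal R^*\big)\Rightarrow\frac{(1+\Delta^2)\varphi(\Delta)}{2\Delta}\,\chi^2_{d-1}.$$
They satisfy $N_1=1$, $\;1<N_2<2$, and $N_{k+1}<N_k+1$.

Appendix C proves Theorems 5 and 6.

### C. Discussion

First, the gains above concern the size of the training set. The algorithm still reads at least $km$ examples in $k$ rounds. In the Gaussian model, one selection step asymptotically beats $m$ i.i.d. samples, which is the comparison made in [1]. It loses to pooling the preliminary sample with $m$ fresh i.i.d. samples. Pooling is therefore a useful baseline for experiments.

Second, the training error on a Markov sample can be misleading. For $d=1$, $x=\pm1$, $\beta=1$ and pure-noise labels, Lemma 1 gives
$$\Gamma(w)=\frac{e^{4w}-1}{e^{4w}+3},\qquad w\ge0.$$
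This map has a fixed point near $0.90$. There, about 95% of the selected labels agree with a classifier whose true accuracy is 50%.

## V. Conclusion

In the weak-signal limit, the Markov sampling rule of [1] passes the information in one batch to the next without first-order loss. This gives a distribution-free effective number of observations of order $m^{4/3}$, and the exponent is sharp over all numbers of rounds.

Our results are asymptotic and keep the dimension fixed. It remains open to treat growing dimension, and to determine the effective number for all feature distributions that violate the hypothesis of Theorem 4(ii).

## Appendix A

This appendix collects the tools. Constants $c,C>0$ may depend on the fixed model and on stated bounds for $n^2\epsilon$ or $m\epsilon$, but not on $m$, $k$ or $w$.

We use the martingale central limit theorem (CLT) [12, Ch. 7] in the following form. Suppose an array of martingale differences is bounded by constants tending to zero. If the summed conditional covariances converge in probability to a constant matrix, the sums converge to the centered normal law with that covariance. If they converge to $tI$ at every time $t$, the partial sums converge to Brownian motion.

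*Proof of Lemma 1:* Conditioning a candidate on acceptance gives $Q_w$. The measure $D_w(z)\rho(dz)Q_w(z,dz')$ is symmetric, so $\pi_w$ is stationary. For $q,q'\in(0,1]$ we have $qq'\le\min\{q,q'\}\le q$. Hence $\bar q\,q_w\le D_w\le q_w$, and
$$q_w(z')\rho(dz')\le Q_w(z,dz')\le\rho(dz')/\bar q.$$
The lower bound lets two copies of the chain couple with probability $\bar q$ at each step. ∎

*Lemma 2:* Consider two laws $P,P'$ for $N$ consecutive recorded samples. Suppose that, given any common past, they use parameters $(w,\epsilon)$ and $(w',\epsilon')$ with $|w|,|w'|\le a$ and $|w-w'|+|\epsilon-\epsilon'|\le\delta$. Then, for every event $A$,
$$P'(A)^2\le e^{CN\delta^2}P(A),\qquad \|P-P'\|_{TV}\le C\sqrt N\,\delta.$$

*Proof:* The functions $\log q_w$ and $\log(d\rho_\epsilon/d\rho_0)$ are uniformly Lipschitz in their parameters. By Lemma 1, each conditional likelihood ratio is $1+O(\delta)$. Its conditional mean is one, so its conditional second moment is at most $1+C\delta^2$. Thus $\mathrm E_P(dP'/dP)^2\le e^{CN\delta^2}$. Both claims follow from Cauchy–Schwarz and $\|P-P'\|_{TV}\le1$. ∎

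*Lemma 3:* Let $W$ be the output of one round started from $w$, $|w|\le a$, and let $\Xi=(\hat S-S_w,\hat u-u_w)$. Then
$$|\mathrm E\,\Xi|\le C/m,\qquad P(|\Xi|>s)\le Ce^{-cms^2},\qquad |W-\Pi T_\epsilon(w)|\le C|\Xi|. \tag{2}$$
If $\delta=|w|+\epsilon$ is sufficiently small, then
$$W=T_\epsilon(w)+\frac1m\sum_{i=2}^m\eta_i+J,\qquad \mathrm E|J|^2\le Cm^{-2}. \tag{3}$$
Here the $\eta_i$ are martingale differences bounded by $C$, with conditional covariances $I+O(\delta)$.

*Proof:* We have $q_w\ge c$, and so $S_w\succeq cI$. For bounded $f$ with $\pi_wf=0$, Lemma 1 shows that $\hat f=\sum_{j\ge0}Q_w^jf$ satisfies $\|\hat f\|_\infty\le C\|f\|_\infty$. The usual Poisson-equation decomposition reads
$$\sum_{i=1}^mf(z_i)=\sum_{i=2}^m\big[\hat f(z_i)-Q_w\hat f(z_{i-1})\big]+\hat f(z_1)-Q_w\hat f(z_m). \tag{4}$$
The bracketed terms are bounded martingale differences. Taking expectations and applying Azuma's inequality give the first two bounds in (2). The third holds because $(S,u)\mapsto\Pi(S^+u)$ is bounded, and is Lipschitz within a fixed distance of $(S_w,u_w)$.

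Now let $\delta$ be small. The densities of $Q_w(z,\cdot)$ and $\pi_w$ relative to $\rho_0$ are $1+O(\delta)$. Hence $T_\epsilon(w)=O(\delta)$, and $\Pi$ is the identity near it. Taylor expansion gives
$$W=T_\epsilon(w)+\frac1m\sum_{i=1}^mf(z_i)+O(|\Xi|^2),\qquad f(z)=S_w^{-1}v\,\big(1-v^TT_\epsilon(w)\big).$$
Here $\pi_wf=0$, $f=v+O(\delta)$, and $Q_wf=O(\delta)$. Therefore $Q_w\hat f=O(\delta)$, and the differences in (4) are $\eta_i=v_i+O(\delta)$. Their conditional covariances are $I+O(\delta)$, and $J=O(m^{-1}+|\Xi|^2)$. ∎

*Lemma 4:* The map $T_0$ is continuous, $T_\epsilon=T_0+O(\epsilon)$ uniformly on $|w|\le a$, and $w^Tu_w>0$ when $\epsilon=0$ and $w\neq0$. For small $|w|$,
$$T_\epsilon(w)=\beta w+\epsilon\theta+\nabla\Phi(w)+O\big(|w|^3+\epsilon|w|+|\beta-1||w|^2\big). \tag{5}$$
For all $w$,
$$w^T\nabla\Phi(w)\ge|w|^3/\sqrt2. \tag{6}$$

*Proof:* The first two claims follow from Lemma 1 and $S_w\succeq cI$. Put $t=w^Tv$, $t'=w^Tv'$, and $q(t)=e^{\beta(2t-t^2)}$, which is proportional to $q_w$. Under $\rho_0$, symmetry shows that $w^Tu_w$ is a positive multiple of
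$$\mathrm E_0\Big[|t|\big(\min\{q(|t|),q(t')\}-\min\{q(-|t|),q(t')\}\big)\Big].$$
The integrand is nonnegative. It is positive when $t$ and $t'$ are both near the same positive point of their support. This proves the third claim.

For small $|w|$ we have $t,t'\le1$, so $\min\{q(t),q(t')\}=q(l)$ with $l=\min\{t,t'\}$. Consequently,
$$T_\epsilon(w)-w=\big(\mathrm E_\epsilon[vv^Tq(l)]\big)^{-1}\,\mathrm E_\epsilon[v(1-t)q(l)].$$
The matrix is $I+O(|w|)$. Since $v(1-t)q(l)=v+O(|w|)$, the vector equals its value at $\epsilon=0$ plus $\epsilon\theta+O(\epsilon|w|)$. Next,
$$(1-t)q(l)=1-t+2\beta l+(l^2-2tl)+O\big(|w|^3+|\beta-1||w|^2\big),$$
where
$$2l=t+t'-|t-t'|,\qquad l^2-2tl=\tfrac12(t-t')|t-t'|+\tfrac12(t-t')^2-t^2.$$
Multiply by $v$ and take $\mathrm E_0$. Terms that are even in $(v,v')$ contribute nothing, while $\mathrm E_0vt=w$ and $\mathrm E_0vt'=0$. What remains is
$$(\beta-1)w+\tfrac12\mathrm E_0\big[v(t-t')|t-t'|\big].$$
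Exchanging $v$ and $v'$ turns the last term into $\frac14\mathrm E_0[(v-v')(t-t')|t-t'|]=\nabla\Phi(w)$. This proves (5). Finally, $w^T\nabla\Phi(w)=\frac14\mathrm E_0|t-t'|^3\ge\frac14(2|w|^2)^{3/2}$, which is (6). ∎

*Lemma 5:* Let $\beta=1$ and $n^2\epsilon\le H$. There is $r>0$ such that, for large $m$ and every starting point in the ball, $\sigma=\min\{j\ge0:|w_j|\ge r\}$ satisfies $\mathrm E\sigma\le Cn$. If $|w_j|\ge r$, the conditional probability that $|w_{j+1}|<r$ is at most $Ce^{-cm}$.

*Proof:* We proceed in three steps.

*Step 1:* By (5) and (6), $|T_0(w)|\ge|w|+|w|^2/2$ near zero. Elsewhere $T_0$ is continuous and nonzero. Thus, for all sufficiently small $r$,
$$|\Gamma(w)|>|w|\ \text{ if }0<|w|<r,\qquad \inf_{r\le|w|\le a}|\Gamma(w)|>r. \tag{7}$$
With (2) and $T_\epsilon=T_0+O(\epsilon)$, this gives the second claim.

*Step 2:* Choose $R_0\ge2$ such that $s^2/\sqrt2-H-1/s\ge s^2/2$ for $s\ge R_0$. Choose a smooth $\psi$, equal to $\sinh((2H+2)s)$ on $[0,R_0]$, for which $s^2\psi(s)$ is nondecreasing and eventually constant. The function
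$$U(\zeta)=-\int_{|\zeta|}^\infty\psi(s)\,ds$$
is smooth and bounded, with $|\nabla^jU(\zeta)|\le C(1+|\zeta|)^{-1-j}$ for $j=1,2,3$.

Put $F(\zeta)=n^2\epsilon\theta+\nabla\Phi(\zeta)$ and $s=|\zeta|$. Since $|\theta|\le1$, (6) gives
$$F^T\nabla U+\tfrac12\operatorname{tr}\nabla^2U\ge\tfrac12\psi'(s)+\psi(s)\big(s^2/\sqrt2-H\big)\ge1. \tag{8}$$
For $s\le R_0$, the last inequality follows from $(H+1)\cosh-H\sinh\ge1$. For $s\ge R_0$, it follows from $\psi'\ge-2\psi/s$ and $s^2\psi(s)\ge2$.

*Step 3:* Start a round from $w=\zeta/n$ with $|w|<r$. Take $n\ge1/r$, so that $L=1+|\zeta|\le2rn$. Write $nW=\zeta+p+\tilde p$, with $p$ deterministic and $\mathrm E\tilde p=0$. By (2), (3) and (5), for large $m$,
$$p=\frac{F(\zeta)+O(rL^2)}n,\qquad \mathrm E\,\tilde p\tilde p^T=\frac{I+O(r)}n,\qquad \mathrm E|\tilde p|^3\le Cn^{-3/2},$$
with constants independent of $r$. In particular, $|p|\le CL^2/n\le CrL\le L/2$ for small $r$. Taylor's formula and the derivative bounds yield
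$$U(\zeta+p)-U(\zeta)=n^{-1}F^T\nabla U(\zeta)+O(r/n),$$
$$\mathrm EU(\zeta+p+\tilde p)-U(\zeta+p)=(2n)^{-1}\operatorname{tr}\nabla^2U(\zeta)+O(r/n+n^{-3/2}).$$
By (8), their sum is at least $1/(2n)$ for small $r$ and large $m$. Since $U$ is bounded, optional stopping gives $\mathrm E\sigma\le Cn$. ∎

## Appendix B

Whenever we stop the algorithm on leaving a small ball, we continue the increments $\eta_i$ of (3) by independent copies of $v$ under $\rho_0$, and set later remainders to zero. The martingale CLT then applies to the whole array.

*Proof of Theorem 1:* (i) Induction with (2) and (5) gives $w_j=O_P(m^{-1/2})$ for $j\le k$. We may therefore stop on leaving $|w|\le1/n$. By (3) and (5),
$$w_j=\beta w_{j-1}+\epsilon\theta+m^{-1}\textstyle\sum_i\eta_{j,i}+O_P(1/m).$$
Solving this recursion and applying the martingale CLT proves (i).

(ii) Choose $\Lambda\to\infty$ with $\Lambda^2ks\to0$. Let $\sigma'$ be the first $j$ with $|w_j|>\Lambda s$. For $j\le\min\{k,\sigma'\}$, summing (3) and (5) gives
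$$w_j=j\epsilon\theta+X_j+E_j,$$
where $X_j$ is $m^{-1}$ times the sum of the increments from the first $j$ rounds. The errors satisfy
$$\mathrm E\max_j|E_j|\le Ck\big(\Lambda^2s^2+\epsilon\Lambda s+1/m\big)=o(s),$$
because $k\epsilon\le s$ and $k/m\le s^2$. Doob's inequality gives $\max_{j\le k}|X_j|=O_P(s)$. Hence $P(\sigma'\le k)\to0$. Finally, $G_m=\sqrt{m/k}\,X_k$ is asymptotically standard normal, since the increments have conditional covariances $I+O(\Lambda s)$. ∎

*Proof of Theorem 2:* Stop when $|Z_m|$ first exceeds $R+2$. Before then, the error in (5) and $\mathrm E|J|$ are $O(n^{-3})$ per round. Therefore, up to that time,
$$Z_m(t)=\int_0^t\big(h\theta+\nabla\Phi(Z_m(s))\big)ds+B_m(t)+o_P(1)$$
locally uniformly. Here $B_m(t)$ is $n^{-2}$ times the sum of the increments from the first $\lfloor nt\rfloor$ rounds. There are $n^4t(1+o(1))$ of them, so $B_m\Rightarrow B$.

Use Skorokhod's representation to make the convergence of $B_m$ and of the errors almost sure. Since $\nabla\Phi$ is locally Lipschitz, Gronwall's inequality gives $Z_m\to Z$ locally uniformly until $|Z|$ reaches $R+1$. After the time $\tau_R$ at which $|Z|$ reaches $R$, it exceeds $R$ immediately. This holds for Brownian motion, and hence for $Z$ by Girsanov's theorem. Thus the hitting times and the stopped processes converge. Lemma 5 and Fatou's lemma give $\mathrm E\tau_R\le C$ for all $R$, so the explosion time has finite mean.

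Now fix a sample path and put $Y=Z-h\theta t-B$. The difference $Z-Y$ is bounded up to explosion, so
$$\dot Y=\nabla\Phi(Y)+O(1+|Y|).$$
By (6), $|Y|$ is increasing once it is large. In the clock $ds=|Y|dt$, eventually $1/2\le d\log|Y|/ds\le C$. Thus $s\to\infty$, and $\omega=Y/|Y|$ satisfies
$$d\omega/ds=\nabla_S\Phi(\omega)+O(e^{-s/2}),$$
where $\nabla_S$ is the spherical gradient. Since $\Phi$ is bounded on the sphere, $\int^\infty|\nabla_S\Phi(\omega)|^2ds<\infty$. The integrand is Lipschitz in $s$, so it tends to zero. ∎

*Proof of Theorem 3:* Put $\ell=\min\{k,m\}$ and apply Lemma 5 from round $k-\ell$. This gives
$$P(|w_k|<r)\le Cn/\ell+C\ell e^{-cm}\to0.$$

Let $\mathcal K(w,\cdot)$ be the law of the output of one round started from $w$. By Lemma 2, $\mathcal K(w,A)$ is $C\sqrt m$-Lipschitz in $w$, uniformly in $A$. Writing $\mathcal L$ for a law and $d_{BL}$ for the bounded Lipschitz distance, we obtain
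$$\|\mathcal L(w_{j+1})-\mathcal L(w_{j+2})\|_{TV}\le C\,d_{BL}\big(\mathcal L(\sqrt m\,w_j),\mathcal L(\sqrt m\,w_{j+1})\big).$$
Here $\sqrt m\,\epsilon\to0$, so Theorem 1(i) gives $\sqrt m\,w_j\Rightarrow\mathcal N(0,jI)$ for fixed $j$. The upper limit of the right side is therefore at most $C(\sqrt{j+1}-\sqrt j)$.

The left side is nonincreasing in $j$, because $(w_j)$ is a homogeneous Markov chain. Letting first $m$ and then $j$ tend to infinity gives
$$\|\mathcal L(w_k)-\mathcal L(w_{k+1})\|_{TV}\to0.$$
Also, $w_{k+1}-\Gamma(w_k)\to0$ in probability, by (2) and Lemma 4. Since $\Gamma$ is continuous, every limit law is invariant. ∎

*Proof of Theorem 4:* (i) Here $n^2\epsilon\to\infty$. For $k=\lceil1/(n\epsilon)\rceil$ we have $k^2\epsilon\to0$, $k/n\to0$, and $km\epsilon^2\to\infty$. Theorem 1(ii) gives $w_k/(k\epsilon)\to\theta$ in probability.

(ii) Under $\rho_0$, reversing all labels shows that $w_k$ and $-w_k$ have the same law. Lemma 2 therefore gives
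$$P_\epsilon(\theta^Tw_k\le0)\ge\tfrac14e^{-Ckm\epsilon^2}. \tag{9}$$
Suppose that $k=k_m$ recovers the direction while $n^2\epsilon$ is bounded along a subsequence. Then (9) forces $k/n\to\infty$ along it. By Theorem 3 and compactness, a further subsequence has a $\Gamma$-invariant limit law supported on $|w|\ge r$. Recovery places this law on the ray through $\theta$, a contradiction. ∎

## Appendix C

*Proof of Theorem 5(i):* We verify the hypothesis of Theorem 4(ii).

First let $\lambda=0$, and let $t_1,\dots,t_d$ be the coordinates of $\sqrt d\,w$. Put $q(t)=e^{2t-t^2}$ and $D(t)=\mathrm E\min\{q(t),q(t')\}$, where $t'$ is uniform on the list $\pm t_1,\dots,\pm t_d$. The map $\Gamma$ acts by
$$t_j\mapsto\frac{D(t_j)-D(-t_j)}{D(t_j)+D(-t_j)}.$$
Every invariant measure is thus carried by $\{\max_j|t_j|<1\}$.

On this set, $(1-t)D(t)-(1+t)D(-t)$ is half the average, over $s=|t_1|,\dots,|t_d|$, of
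$$\Psi(t,s)=\sum_{\pm}\Big[(1-t)\min\{q(t),q(\pm s)\}-(1+t)\min\{q(-t),q(\pm s)\}\Big].$$
The function $q$ increases on $[-1,1]$, and $q(t)=1+2t+t^2+O(t^3)$. Let $t>0$ be small. If $t\le s\le1$, then
$$\Psi=(1-t)q(t)-(1+t)q(-t)-2tq(-s)\ge4t^2-Ct^3.$$
If $0\le s<t$, then $q(s)+q(-s)\ge2$, and
$$\Psi\ge2(1-t)-2(1+t)q(-t)\ge2t^2-Ct^3.$$
Hence $\Gamma$ strictly increases $|t_j|$ whenever $0<|t_j|<c_0$, for an absolute $c_0$. Under an invariant measure on the ray through $\theta$, the bounded quantity $|t_2|$ would increase strictly almost surely. This is impossible.

As $\lambda\to0$, the maps $\Gamma$ converge uniformly to the map just studied. The constants in (5) are uniform in $\lambda$, so (7) holds with one $r$ for all small $\lambda$. By (7), $\min\{|w|,r\}$ never decreases under $\Gamma$, and increases strictly on $0<|w|<r$. Any invariant measure on the ray is therefore supported on $r\le|w|\le a$. If such measures existed for a sequence $\lambda\to0$, a weak limit would be one for $\lambda=0$, a contradiction. ∎

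*Proof of Theorem 5(ii):* The first step proves necessity, and the other two prove sufficiency.

*Step 1:* Suppose $m\epsilon$ is bounded along a subsequence. For $k\le m$, (9) bounds $P_\epsilon(\theta^Tw_k\le0)$ away from zero. For $k>m$ we use a slow rotation, as in arguments of Mermin–Wagner type [13].

Condition on $w_{k-m}=w$. Let $\tilde w_0=w,\dots,\tilde w_m$ be the chain with $\epsilon=0$, and let $\mathcal O$ be the rotation by $\pi/m$ in a plane containing $\theta$. By rotational invariance, $(\mathcal O^j\tilde w_j)$ has the law of the pure-noise algorithm in which each preliminary model is rotated by $\mathcal O$ before use.

Lemma 2 compares each of these two chains with the true one, with $N=m^2$ and $\delta\le C/m$. Since $\theta^T\mathcal O^m=-\theta^T$, one of them ends in $\{\theta^Tw\le0\}$ with probability at least $1/2$. Hence $P_\epsilon(\theta^Tw_k\le0)\ge c$, and the direction is not recoverable.

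*Step 2:* We compute the angular drift for $r\le|w|\le a$. Put $\omega=w/|w|$ and $\xi=\omega^Tv$, and let the subscript $\perp$ denote projection orthogonal to $\omega$. By symmetry and Lemma 4, $T_0(w)=\tau\omega$ with $c\le\tau\le C$.

Under $\rho_\epsilon$, the vector $v$ has density $1+\epsilon\theta^Tv$ on the sphere, and $D_w$ depends on $v$ only through $\xi$. Also, $\mathrm E_0[v_\perp v_\perp^T\mid\xi]$ is $(d-\xi^2)/(d-1)$ times the identity on $\omega^\perp$. In the identity
$$T_\epsilon(w)-\tau\omega=S_w^{-1}\int v(1-\tau\xi)\,d\pi_w,$$
the integral is $O(\epsilon)$. Replacing $S_w$ by its value at $\epsilon=0$ therefore gives
$$T_\epsilon(w)_\perp=\epsilon\kappa\,\theta_\perp+O(\epsilon^2),\qquad \kappa=\frac{\mathrm E_0[D_w(1-\tau\xi)(d-\xi^2)]}{\mathrm E_0[D_w(d-\xi^2)]},$$
with $D_w$ evaluated at $\epsilon=0$.

If $\tau\sqrt d\le1$, clearly $\kappa>0$. Otherwise, subtract $\tau d-1/\tau$ times the normal equation $\mathrm E_0[D_w(1-\tau\xi)\xi]=0$ from the numerator. The result is
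$$\mathrm E_0\big[D_w(1-\tau\xi)^2(d+\xi/\tau)\big]>0.$$
By continuity, $\kappa\ge c$.

Let $\gamma(w)$ be the cosine of the angle between $w$ and $\theta$, with $\gamma(0)=0$. Then $\gamma(W)$ is a bounded function of $(\hat S,\hat u)$ that is smooth near $(S_w,u_w)$. By (2),
$$\mathrm E\gamma(W)-\gamma(w)=\epsilon\,\frac{\kappa|\theta|}{\tau}\big(1-\gamma(w)^2\big)+O(\epsilon^2+1/m),\qquad \operatorname{Var}\gamma(W)\le C/m, \tag{10}$$
where $\kappa|\theta|/\tau\ge c_1>0$.

*Step 3:* Suppose $m\epsilon\to\infty$. Recoverability is equivalent to $\sup_k\mathrm E\gamma(w_k)\to1$, so we may argue along subsequences. By Theorem 4(i), we may assume that $n^2\epsilon$ is bounded. Take $r$ and $\sigma$ from Lemma 5. For $0<\delta<1$ and $L\ge1$, Lemmas 2 and 5, applied to the first $\lfloor Ln\rfloor$ rounds, give
$$P_\epsilon\big(\gamma(w_\sigma)<-1+\delta\big)\le C/L+e^{CL}P_0\big(\gamma(w_\sigma)<-1+\delta\big)^{1/2}. \tag{11}$$
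Under $P_0$ the direction of $w_\sigma$ is uniform. The right side is thus arbitrarily small if we first choose $L$ large and then $\delta$ small.

Fix $\delta$ and put $k=\lceil9/(c_1\delta\epsilon)\rceil$. Then $\sigma=o_P(1/\epsilon)$ and $k(\epsilon^2+1/m)\to0$. Let $Y_j$ be $\gamma(w_\sigma)$ plus the sum of the main drift terms of (10) from round $\sigma$ to round $j-1$. By Lemma 5 and Doob's inequality, with probability tending to one,
$$|w_j|\ge r\quad\text{and}\quad|\gamma(w_j)-Y_j|\le\delta/4\qquad(\sigma\le j\le k).$$
The sequence $Y_j$ is nondecreasing. If $Y_\sigma\ge-1+\delta$, it gains at least $c_1\epsilon\delta/4$ per round while $Y_j\le1-\delta/2$. It therefore exceeds $1-\delta/2$ before round $k$, and $\gamma(w_k)\ge1-\delta$. Together with (11), this proves recoverability. ∎

*Proof of Theorem 6:* By linear equivariance, assume $v\sim\mathcal N(\Delta\omega,I)$ with $|\omega|=1$. Put $\omega_k=w_k/|w_k|$. We show by induction that $|w_k|\to1/b_k$ in probability for some $b_k>\Delta$, and that
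$$\sqrt m\,(\omega_k-\omega)\Rightarrow\mathcal N\Big(0,\frac{1+\Delta^2}{\Delta^2N_k}(I-\omega\omega^T)\Big). \tag{12}$$
The asserted limit then follows from $\mathcal R(w_k)-\mathcal R^*\sim\frac12\Delta\varphi(\Delta)|\omega_k-\omega|^2$.

*Step 1:* Given $b=b_k>\Delta$, let $M$ and $V$ be the mean and variance of the density proportional to $\varphi(\xi-\Delta)D(\xi)$, where
$$D(\xi)=\int\exp\Big\{-\frac\beta{b^2}\max\{(\xi-b)^2,(\xi'-b)^2\}\Big\}\varphi(\xi'-\Delta)\,d\xi'.$$
This $D$ is a strictly decreasing function of $|\xi-b|$. Pairing the points $\Delta\pm s$ gives $M>\Delta$, and pairing $b\pm s$ gives $M<b$.

Marginals of log-concave functions are log-concave, by Prékopa's theorem, so $D$ is log-concave. A unit-variance normal density reweighted by a log-concave function has variance at most one, by the Brascamp–Lieb inequality; see [14] for both results. Thus
$$\Delta<M<b,\qquad 0<V\le1.$$

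*Step 2:* Condition on $w_k$. Write the samples of the next round as
$$v_i=\xi_i\omega_k+\Delta\omega_\perp+G_i,\qquad \omega_\perp=\omega-(\omega^T\omega_k)\omega_k=\omega-\omega_k+O_P(1/m),$$
where $\xi_i=\omega_k^Tv_i$. Acceptance depends only on the $\xi_i$. Hence the $G_i$ are i.i.d. standard normal on $\omega_k^\perp$ and independent of $(\xi_i)$.

By Lemma 1, the chain $(\xi_i)$ mixes at a uniform geometric rate and has uniformly Gaussian tails for $w_k$ near its limit. Its stationary moments are continuous in $w_k$. Truncation and (4) show that its empirical mean and variance tend to $M$ and $V$. Thus $w_{k+1}\to\tau\omega$ in probability, with $\tau=M/(M^2+V)$, and
$$b_{k+1}=M+V/M>\Delta.$$

The normal equations on $\omega_k^\perp$ give
$$(w_{k+1})_\perp=\Delta(1-\tau M)\,\omega_\perp+\frac1m\sum_{i=1}^mG_i(1-\tau\xi_i)+o_P(m^{-1/2}).$$
The average of $(1-\tau\xi_i)^2$ tends to $1-\tau M=V/(M^2+V)$. Dividing by $\tau$ and putting $\alpha=\Delta V/M$, we obtain
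$$\omega_{k+1}-\omega=(1-\alpha)(\omega_k-\omega)+\sqrt{\frac{V+V^2/M^2}m}\;G+o_P(m^{-1/2}),$$
where $G$ is conditionally standard normal on $\omega_k^\perp$. This proves (12) for $k+1$, with
$$\frac1{N_{k+1}}=\frac{(1-\alpha)^2}{N_k}+\alpha^2K,\qquad K=\frac{1+M^2/V}{1+\Delta^2}. \tag{13}$$
The same calculation without selection, using $\omega$ as the reference direction, has $M=\Delta$ and $V=1$. It starts the induction with $N_1=1$ and $b_1=\Delta+1/\Delta$.

*Step 3:* By Step 1, $K>1$. Cauchy–Schwarz in (13) gives $(N_k+1/K)/N_{k+1}\ge1$, so $N_{k+1}<N_k+1$.

Finally, $N_2>1$ is equivalent to $\alpha(1+K)<2$ for $k=1$. Using $V\le1$,
$$(1+\Delta^2)\big[\alpha(1+K)-2\big]\le\frac{\Delta(2+\Delta^2)}M+\Delta M-2(1+\Delta^2)=\frac{(M-\Delta)(\Delta M-2-\Delta^2)}M.$$
The right side is negative because $\Delta<M<\Delta+1/\Delta$. ∎
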